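\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SO}{\mathrm{SO}}

\title{A Penalty-Path Approach to Bilevel Capacity Design\\ with Optimal Global Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity planning is a central application of bilevel optimization with coupled constraints. Penalty methods scale to real networks, but their guarantees do not compare the computed design with the best one. We determine exactly how close to the global optimum a polynomial-time algorithm can come when the leader minimizes construction cost plus user cost. Our algorithm, \textbf{P}enalty \textbf{P}ath \textbf{B}isection, solves $\mathcal O(\log(1/\epsilon))$ convex problems and is within a factor $e/(e-1)+\epsilon$ of the optimum. It allows hard capacities, arbitrary nondecreasing continuous latencies and logit demand. For polynomial latencies of degree $p$, the factor improves to an explicit constant $\rho_p$. We prove that each of these constants is NP-hard to improve. This settles the approximability of the continuous network design problem on directed networks for every degree. The best previous factors were $1.195$ for affine and $1.8$ for general latencies, and only APX-hardness was known. The exact thresholds are $1.1255\ldots$ and $1.5819\ldots$.
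\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) with coupled constraints (CCs) is the natural model of infrastructure planning. An operator installs capacities, and users choose their flows selfishly within those capacities. Jiang et al.\ \cite{blocc} developed a primal-dual penalty method for such problems and used it to design a metro network. Its guarantee is stationarity of a penalty function. A planner also needs to know how much more the computed network costs than the best one.

We study this question for the capacity design problem
\begin{subequations}\label{eq:problem}
\begin{align}
\OPT:=\inf_{x\in\X,\,y,\,\mu}\quad & f(x,y,\mu):=c^\top x+g_0(y)+\sum_{a:\,x_a>0}z_a\Big(S_a\big(\tfrac{z_a}{x_a}\big)+\mu_a\Big)\label{eq:upper}\\
\text{s.t.}\quad & (y,\mu)\text{ is a primal-dual solution of}\nonumber\\
& v(x):=\min_{y\in\Y(x)}\ g(x,y):=g_0(y)+\sum_{a:\,x_a>0}\int_0^{z_a}S_a\big(\tfrac{s}{x_a}\big)\,ds .\label{eq:lower}
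\end{align}
\end{subequations}
Link $a\in\A$ has capacity $x_a$, unit construction cost $c_a$ and latency function $S_a$. The users choose $y\in\Y$, which produces the loads $z=Wy$. The feasible set
\[
\Y(x):=\{y\in\Y:\ z_a\le x_a\text{ for }a\in\A_h,\quad z_a=0\text{ whenever }x_a=0\}
\]
imposes a CC on each \emph{hard} link $a\in\A_h\subseteq\A$. Its multiplier $\mu_a$ is the queueing delay on that link \cite{nesterov}.

With fixed demands and no hard links, \eqref{eq:problem} is the \emph{continuous network design problem} (CNDP), one of the oldest bilevel programs \cite{abdulaal,marcotte,yangbell}. With hard links and a logit term $g_0$, the lower level is the passenger model of \cite{blocc}. That paper maximizes the operator's profit instead of minimizing the total cost \eqref{eq:upper}; we treat profit in Section \ref{sec:logit}. The CNDP is APX-hard \cite{ghk}, so we ask:
\begin{center}
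\emph{How close to the global optimum of \eqref{eq:problem} can an efficient penalty method come?}
\end{center}
Our answer uses the penalty objective $c^\top x+\gamma(g(x,y)-v(x))$ with the nonconvex term $-\gamma v(x)$ removed. Writing $\lambda=1/\gamma$, we obtain the family of convex problems
\begin{equation}\label{eq:F}
\boxed{\;F(\lambda):=\inf_{x\in\X,\ y\in\Y(x)}\ \lambda\,c^\top x+g(x,y).\;}
\end{equation}
We call their solutions the \emph{penalty path}. In the smooth case, the design with parameter $\lambda$ has bilevel cost $F(\lambda)+F'(\lambda)$. Averaging this expression shows that some design on the path is within the factor
\begin{equation}\label{eq:rho}
\rho_p:=\frac{1}{1-(1-\lambda_0)\,e^{\lambda_0-\lambda_1}},\qquad \lambda_0:=\frac1{p+1},\quad \lambda_1:=(p+1)^{1/p},
\end{equation}
of the optimum when the latencies have degree $p$. The general case is $p=\infty$, where $\lambda_0=0$, $\lambda_1=1$ and $\rho_\infty=e/(e-1)$. Since the method searches only a curve of designs, a second question follows:
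\begin{center}
\emph{Can any polynomial-time algorithm do better?}
\end{center}
Unless $\mathrm P=\mathrm{NP}$, the answer is no, for every $p$.

\subsection{Main contributions}
\begin{itemize}
\item[\bf C1)] In Sections \ref{sec:reform}--\ref{sec:solver}, we develop Penalty Path Bisection (PPB). It attains the factor $\rho_p+\epsilon$ with $\mathcal O(\log(1/\epsilon))$ convex solves, which are shortest-path computations on networks. The bound holds for \emph{every} equilibrium of the returned design. It needs neither strong convexity nor unique multipliers.
\item[\bf C2)] In Section \ref{sec:lower}, we prove that the factor $\rho_p-\epsilon$ is NP-hard to achieve, even on acyclic networks. We also show, unconditionally, that $\rho_p$ is the exact worst-case ratio between $\OPT$ and the cost of a planner who can dictate the flows.
\item[\bf C3)] In Section \ref{sec:logit}, we apply PPB to the logit model of \cite{blocc}. We also show that its profit objective admits no finite approximation factor unless $\mathrm P=\mathrm{NP}$.
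\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c}
\hline\hline
Latencies & Marcotte \cite{marcotte} & Gairing et al.\ \cite{ghk} & \textbf{PPB and matching hardness}\\
\hline
affine & $1.250$ & $49/41\approx1.195$ & $\rho_1\approx\mathbf{1.126}$\\
degree $2$ & $1.385$ & $1.300$ & $\rho_2\approx\mathbf{1.197}$\\
degree $4$ & $1.535$ & $1.418$ & $\rho_4\approx\mathbf{1.280}$\\
general & $2$ (as $p\to\infty$) & $9/5$ & $e/(e-1)\approx\mathbf{1.582}$\\
\hline\hline
\end{tabular}
\caption{Approximation factors for the CNDP. The bounds of \cite{marcotte} assume a common exponent on all links. Those of \cite{ghk} assume that $S_a$ is differentiable and $uS_a(u)$ is convex. Our last row needs neither assumption and includes hard capacities.}
\label{tab:compare}
\end{table}

\subsection{Related works}

\textbf{Methods for BLO with CCs.} Finite-time results for first-order methods concern stationary points of a penalty function \cite{blocc,jiang25}, Goldstein stationary points of the hyperobjective \cite{kornowski,zhao}, or approximate KKT points \cite{shen}. They allow more general leaders than \eqref{eq:upper}, but they do not bound the global optimality gap. Our starting point is the Danskin-type formula of \cite{blocc}, in which the multipliers of the CCs enter $\nabla v$.

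\textbf{Approximation of network design.} Replacing the total travel time by the Beckmann potential $g$ \cite{beckmann} goes back to \cite{poorzahedy}. The weighted family \eqref{eq:F} is among the heuristics of Marcotte \cite{marcotte}, who proved the first worst-case bounds. The closest work is by Gairing, Harks and Klimm \cite{ghk}. They proved APX-hardness and obtained the factors in Table \ref{tab:compare} by taking the better of two designs. Our upper bound differs in that it analyzes the whole path. The variant with a construction budget is a different problem, studied in \cite{bhaskar,ghk}.

\textbf{Related techniques.} Exponential weights that lead to $e/(e-1)$ are familiar from online algorithms \cite{karlin}. Roughgarden \cite{roughgarden} used directed disjoint paths to show that detecting Braess's paradox is hard, and one of our two switch gadgets follows his idea. The multiscale argument in our lower bound is a form of coarse differentiation, used for flow-cut gaps in \cite{lee}.

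\section{Penalty-Path Reformulation}\label{sec:reform}

\subsection{The challenges in global capacity design}

The \emph{first challenge} is that the leader can steer users only by delaying them, and delay is itself a cost. Take one hard link with $c=1$, $S\equiv0$, $z=y\in[0,1]$ and $g_0(y)=1-y+y\ln y$. For $x\in(0,1]$ the equilibrium is $y=x$ and $\mu=-\ln x$, so $f=1$. Every saving in construction is lost by the users, and $\OPT=1$. A planner who could dictate $y$ would pay only $\min_y\{y+g_0(y)\}=1-1/e$.

The \emph{second challenge} concerns lower bounds. In a network the leader controls each link separately, so it can close the routes that it dislikes or block them with a few large delays. A hard instance must defeat all such nonuniform designs.

\subsection{User cost through the value function}

\begin{assumption}[Convexity and monotonicity]\label{ass:convex}
The set $\X\subseteq\R_+^\A$ is a convex cone and $c\ge0$. The set $\Y$ is compact and convex, and $Wy\ge0$ on $\Y$. The function $g_0:\Y\to\R_+$ is continuous and convex. Each $S_a:\R_+\to\R_+$ is continuous and nondecreasing.
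\end{assumption}

\begin{assumption}[Nontriviality]\label{ass:feas}
The set $\Y(x)$ is nonempty for some $x\in\X$, and $\OPT>0$.
\end{assumption}

A cone $\X$ can express, for example, equal capacities in both directions or along a metro line. We call link $a$ \emph{built} if $x_a>0$, and we set $v(x)=\infty$ if $\Y(x)$ is empty. The next definition spells out the primal-dual solutions in \eqref{eq:problem}.

\begin{definition}[Equilibrium]
An equilibrium of $x$ is a pair $y\in\Y(x)$, $\mu\ge0$ with two properties. First, $\mu_a=0$ unless $a$ is hard and $z_a=x_a$. Second, with the delays $\ell_a:=S_a(z_a/x_a)+\mu_a$ of the built links held fixed, $y$ minimizes $g_0(y')+\sum_a\ell_az'_a$ over all $y'\in\Y$ that load only built links. The minimum value $T$ is the user cost, so that $f=c^\top x+T$.
\end{definition}

Where $v$ is differentiable, the formula $\nabla v(x)=\nabla_xg(x,y)-\mu$ of \cite{blocc} gives $T=v(x)-\langle\nabla v(x),x\rangle$. Multipliers in networks are rarely unique, so we use a finite-difference version.

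\begin{lemma}[User cost]\label{lem:sandwich}
Suppose that Assumption \ref{ass:convex} holds, $v(x)<\infty$ and $h>0$. Then $(1+h)x$ has an equilibrium. If $T^+$ is the user cost of any equilibrium of $(1+h)x$, then
\begin{equation}\label{eq:sandwich}
T^+\le T_h(x):=\frac{(1+h)\,v(x)-v((1+h)x)}{h}.
\end{equation}
If $T$ is the user cost of any equilibrium of $x$, then $T_h(x)\le T$.
\end{lemma}

In particular, the optimistic and pessimistic versions of \eqref{eq:problem} have the same value.

\subsection{Bounds along the penalty path}

An instance has \emph{degree} $p\in\{1,2,\dots\}$ if it has no hard links and each $S_a$ is a polynomial of degree at most $p$ with nonnegative coefficients. Every instance has degree $p=\infty$. We compare designs with the \emph{system optimum}
\[
\SO:=\inf_{x\in\X,\ y\in\Y(x)}f(x,y,0)\ \le\ \OPT .
\]

\begin{lemma}[Lower bound from the path]\label{lem:LB}
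Under Assumptions \ref{ass:convex}--\ref{ass:feas}, $0<F(\lambda)<\infty$ for all $\lambda>0$. If the instance has degree $p$, then $F(\lambda_1)\le\SO$.
\end{lemma}

Given $h\in(0,1]$ and $\lambda>0$, let $\textsf{Solve}(\lambda)$ return any $x_\lambda\in\X$ and $y_\lambda\in\Y(x_\lambda)$ with
\begin{equation}\label{eq:solve}
\hat F_\lambda:=\lambda c^\top x_\lambda+g(x_\lambda,y_\lambda)\le(1+h^2)F(\lambda),
\qquad\text{and set}\qquad U_\lambda:=\hat F_\lambda+c^\top x_\lambda .
\end{equation}
The number $U_\lambda$ is the computable counterpart of $F(\lambda)+F'(\lambda)$.

\begin{lemma}[Cost along the path]\label{lem:path}
Under Assumptions \ref{ass:convex}--\ref{ass:feas}, the following hold.
\begin{enumerate}
\item Every equilibrium of $(1+h)x_\lambda$ has cost $f\le(1+h)U_\lambda$.
\item If the instance has degree $p<\infty$, then $\lambda_0U_{\lambda_0}\le(1+2h)\hat F_{\lambda_0}$.
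\end{enumerate}
\end{lemma}

The three lemmas are proved in Appendix \ref{app:reform}. They explain the constant $e/(e-1)$. Since
\[
\int_0^1e^\lambda\big(F(\lambda)+F'(\lambda)\big)\,d\lambda\le eF(1)\le e\cdot\SO
\]
and the weight $e^\lambda$ has total mass $e-1$, some point of the path costs at most $\frac e{e-1}\SO$.

\section{Main Results}

\subsection{PPB algorithm}

The weighted average of $F+F'$ over an interval depends only on the values of $F$ at its ends. We estimate it by
\begin{equation}\label{eq:R}
R(\lambda,\lambda'):=\frac{e^{\lambda'}\hat F_{\lambda'}-e^{\lambda}\hat F_\lambda}{e^{\lambda'}-e^{\lambda}},\qquad \lambda<\lambda'.
\end{equation}
A good parameter can therefore be found by bisection, although the cost along the path need not be unimodal. At $\lambda=0$, which occurs only for $p=\infty$, we skip the solve and put $\hat F_0:=0$ and $U_0:=\infty$.

\begin{algorithm}[h]
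\caption{Penalty Path Bisection (PPB)}\label{alg:ppb}
\begin{algorithmic}[1]
\State \textbf{inputs:} degree $p$ and counter $n\ge1$. Set $h=2^{-n}(\lambda_1-\lambda_0)$.
\State Call $\textsf{Solve}$ at $\lambda_0$ and $\lambda_1$. Set $[\lambda_-,\lambda_+]=[\lambda_0,\lambda_1]$.
\For{$t=1,\dots,n$}
\State Call $\textsf{Solve}$ at the midpoint of $[\lambda_-,\lambda_+]$.
\State Replace $[\lambda_-,\lambda_+]$ by the half on which $R$ is smaller.
\EndFor
\State \textbf{output:} $(1+h)x_\lambda$, where $\lambda\in\{\lambda_0,\lambda_+\}$ has the smaller $U_\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global guarantee]\label{thm:upper}
Suppose that Assumptions \ref{ass:convex}--\ref{ass:feas} hold and the instance has degree $p\in\{1,2,\dots,\infty\}$. Algorithm \ref{alg:ppb} calls $\textsf{Solve}$ at most $n+2$ times. Its output lies in $\X$ and has an equilibrium, and every equilibrium of it satisfies
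\[
f\le e^{5h}\rho_p\,\SO\le e^{5h}\rho_p\,\OPT,\qquad\text{where } h\le2^{1-n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The algorithm never computes an equilibrium.

\subsection{Solver for the convex subproblem}\label{sec:solver}

Let $B_a(u):=\int_0^uS_a(s)\,ds$. The integral in \eqref{eq:lower} equals $x_aB_a(z_a/x_a)$, the perspective of a convex function, so \eqref{eq:F} is a convex problem. When $\X=\R_+^\A$, the substitution $x_a=z_a/u_a$ also removes the coupling:
\begin{equation}\label{eq:decouple}
F(\lambda)=\min_{y\in\Y}\ g_0(y)+\sum_a\pi_a(\lambda)z_a,\qquad
\pi_a(\lambda):=\inf_{u}\frac{B_a(u)+\lambda c_a}{u}.
\end{equation}
Here $u$ ranges over $(0,1]$ for hard links and over $(0,\infty)$ otherwise.

\begin{definition}[The problem $\mathrm{CNDP}_p$]
An instance consists of a directed graph and a list of markets, each with an origin, a destination and a fixed demand. All data are rational. The set $\Y$ contains the path flows that meet the demands, $g_0=0$, and $\X=\R_+^\A$. For $p<\infty$ the instance has degree $p$. For $p=\infty$ every link is hard and has constant latency.
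\end{definition}

In this setting an equilibrium is a Wardrop equilibrium: each market uses only built routes of least delay. Problem \eqref{eq:decouple} asks for one shortest path per market.

\begin{corollary}\label{cor:poly}
For each $p\in\{1,2,\dots,\infty\}$, the instances of $\mathrm{CNDP}_p$ that satisfy Assumption \ref{ass:feas} admit a deterministic $(\rho_p+\epsilon)$-approximation in time polynomial in the input size and $\log(1/\epsilon)$.
\end{corollary}

\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}[Optimality]\label{thm:lower}
Fix $p\in\{1,2,\dots,\infty\}$ and $1\le\rho<\rho_p$.
\begin{enumerate}
\item It is NP-hard to approximate $\mathrm{CNDP}_p$ within the factor $\rho$. This holds on acyclic networks. It also holds on networks whose number of markets is bounded in terms of $p$ and $\rho$.
\item The supremum of $\OPT/\SO$ over the instances of $\mathrm{CNDP}_p$ that satisfy Assumption \ref{ass:feas} equals $\rho_p$.
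\end{enumerate}
For $p<\infty$, both statements hold with strictly increasing latencies of the form $t_a+b_au^p$.
\end{theorem}

Since $\rho_p\to e/(e-1)$, the threshold $e/(e-1)$ also applies to the general smooth latencies of \cite{ghk}.

The proof, in Appendix \ref{app:lower}, has three steps. We first build a menu of routes on which $F+F'$ is essentially constant, so that no uniform design is good. We then place copies of this menu at many length scales along shared trunk lines. A telescoping Jensen gap shows that every design is nearly uniform at most scales. Finally, each inefficient route passes through a switch that the leader can close only by solving an NP-complete problem.

\section{Application to Transportation Planning with Logit Demand}\label{sec:logit}

In the model of \cite{blocc}, every link is hard and has a constant travel time $t_a$. Market $k$ has $w_k$ passengers. A share $y^k\in[0,1]$ of them travels through the new network, and the others take an outside option with travel time $t_k^{\rm ext}\ge0$. Up to an additive constant and the unit of time, the lower level is \eqref{eq:lower} with
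\[
g_0(y)=\sum_kw_k\big[t_k^{\rm ext}(1-y^k)+\chi(y^k)\big],\qquad \chi(s):=s\ln(2s)+(1-s)\ln(2-2s)\ge0 .
\]
We omit the small margin by which \cite{blocc} keeps the flows away from $0$ and $1$.

Here $\pi_a(\lambda)=t_a+\lambda c_a$. Let $d_k$ be the distance for market $k$ under these lengths. Then \eqref{eq:decouple} is solved by sending the share $1/(1+\exp(d_k-t_k^{\rm ext}))$ along a shortest path. By Theorem \ref{thm:upper}, $\mathcal O(\log(1/\epsilon))$ rounds of shortest paths give a design whose total cost is within $e/(e-1)+\epsilon$ of the global optimum.

The profit $\sum_km_ky^k-c^\top x$, with revenues $m_k\ge0$, behaves differently. It is a well-defined function of $x$, because strict convexity of $\chi$ makes the equilibrium shares unique.

\begin{proposition}[Profit is inapproximable]\label{prop:profit}
It is NP-hard to decide whether the maximum profit is $0$ or at least $1/2$, even on acyclic networks.
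\end{proposition}

The proof is in Appendix \ref{app:profit}.

\section{Conclusions and Future Work}

A bisection over the penalty parameter gives the best possible polynomial-time guarantee for bilevel capacity design, for every polynomial degree and for hard coupled constraints. The same constants measure exactly what a planner loses by controlling capacities but not flows. Our lower bound uses directed networks and fixed demands. The thresholds for undirected or planar networks remain open, as do those for latency classes other than the ones treated here.

\begin{thebibliography}{99}\small
\bibitem{abdulaal} M. Abdulaal and L. J. LeBlanc. Continuous equilibrium network design models. \emph{Transportation Research B}, 13:19--32, 1979.
\bibitem{beckmann} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{bhaskar} U. Bhaskar, K. Ligett, and L. J. Schulman. Network improvement for equilibrium routing. In \emph{IPCO}, 2014.
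\bibitem{fhw} S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10:111--121, 1980.
\bibitem{gabow} H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Transactions on Software Engineering}, 2:227--231, 1976.
\bibitem{ghk} M. Gairing, T. Harks, and M. Klimm. Complexity and approximation of the continuous network design problem. \emph{SIAM Journal on Optimization}, 27:1554--1582, 2017. arXiv:1307.4258.
\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{jiang25} L. Jiang, Q. Xiao, L. Chen, and T. Chen. Efficient penalty-based bilevel methods: Improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.
\bibitem{blocc} L. Jiang, Q. Xiao, V. M. Tenorio, F. Real-Rojas, A. G. Marques, and T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.
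\bibitem{karlin} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11:542--571, 1994.
\bibitem{kornowski} G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. In \emph{NeurIPS}, 2024.
\bibitem{lee} J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete \& Computational Geometry}, 43:346--362, 2010.
\bibitem{marcotte} P. Marcotte. Network design problem with congestion effects: A case of bilevel programming. \emph{Mathematical Programming}, 34:142--162, 1986.
\bibitem{nesterov} Y. Nesterov and A. de Palma. Stationary dynamic solutions in congested transportation networks: Summary and perspectives. \emph{Networks and Spatial Economics}, 3:371--395, 2003.
\bibitem{poorzahedy} H. Poorzahedy and M. A. Turnquist. Approximate algorithms for the discrete network design problem. \emph{Transportation Research B}, 16:45--55, 1982.
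\bibitem{roughgarden} T. Roughgarden. On the severity of Braess's paradox: Designing networks for selfish users is hard. \emph{Journal of Computer and System Sciences}, 72:922--953, 2006.
\bibitem{shen} Y. Shen, Y. He, W. Wang, and Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
\bibitem{yangbell} H. Yang and M. G. H. Bell. Models and algorithms for road network design: A review and some new developments. \emph{Transport Reviews}, 18:257--278, 1998.
\bibitem{zhao} Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, and K. Wang. A fully first-order layer for differentiable optimization. In \emph{ICML}, 2026. arXiv:2512.02494.
\end{thebibliography}

\appendix

\section{Preliminaries}

We use the NP-completeness of three problems.
\begin{itemize}
\item \emph{Two disjoint paths} \cite{fhw}: given a directed graph and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.
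\item \emph{Set splitting} \cite[SP4]{gj}: given nonempty subsets $V_1,\dots,V_m$ of a finite set $V$, decide whether $V$ can be colored red and blue so that each $V_i$ contains both colors.
\item \emph{Path with forbidden pairs} \cite{gabow}, \cite[GT54]{gj}: given a directed acyclic graph, nodes $s,t$ and a list of pairs of distinct nodes, decide whether some $s$--$t$ path contains at most one node of each pair.
\end{itemize}

\begin{definition}[Switch]
A switch is a directed graph with an entry $s$, an exit $t$ and a list of ordered pairs of nodes, each joined by a path. It is closable if some subgraph joins every listed pair but contains no $s$--$t$ path. The trivial switch is a single node $s=t$ with no pairs; it is not closable.
\end{definition}

\begin{lemma}\label{lem:switch}
Deciding whether a switch is closable is NP-hard, both for switches with two pairs and for acyclic switches.
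\end{lemma}

\begin{proof}
Take an instance of two disjoint paths in which each of the two paths exists separately. List the pairs $(s_1,t_1)$ and $(s_2,t_2)$, and put $s=s_1$, $t=t_2$. The union of two disjoint paths closes the switch. Conversely, two paths that meet contain an $s_1$--$t_2$ path, so any closing subgraph contains disjoint ones.

For set splitting, create links $s\to u\to t$ for every $u\in V$. For each $i$, create nodes $o_i,d_i$ and links $o_i\to u\to d_i$ for $u\in V_i$. List the pairs $(s,d_i)$ and $(o_i,t)$. This graph is acyclic. Given a splitting, delete $s\to u$ for blue $u$ and $u\to t$ for red $u$; this closes the switch. Given a closing subgraph, color $u$ red if $s\to u$ is kept, and blue otherwise. The pair $(s,d_i)$ forces a red element in $V_i$. The pair $(o_i,t)$ forces some $u\in V_i$ with $u\to t$ kept, and this $u$ must be blue.
\end{proof}

\section{Analysis of the Penalty-Path Reformulation}\label{app:reform}

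\subsection{Proof of Lemma \ref{lem:sandwich}}

\emph{Existence.} Let $\Y'\subseteq\Y$ be the compact convex set of points that load only built links. A point of $\Y(x)$ satisfies $z_a<(1+h)x_a$ on all built hard links. Thus Slater's condition holds for the lower-level problem at $(1+h)x$, posed over $\Y'$. Hence there are a minimizer $y$ and a complementary multiplier $\mu$ such that $y$ minimizes the Lagrangian over $\Y'$. The Lagrangian is $g_0$ plus a continuously differentiable function of $z$ with gradient $\ell$. Since $g_0$ is convex, $y$ remains a minimizer when that function is linearized at $z$. So $(y,\mu)$ is an equilibrium.

\emph{Inequalities.} Let $(y,\mu)$ be an equilibrium of an arbitrary design $x$, with user cost $T$. Take $\theta>0$ and $y'\in\Y(\theta x)$. On built links put $u_a=z_a/x_a$ and $u'_a=z'_a/(\theta x_a)$. If $\mu_a>0$, then $u'_a\le1=u_a$. Together with the convexity of $B_a$, this gives
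\[
B_a(u'_a)\ge B_a(u_a)+\ell_a(u'_a-u_a).
\]
Multiply by $\theta x_a$, sum over $a$ and add $g_0(y')$. We obtain
\[
g(\theta x,y')\ge\Big[g_0(y')+\sum_a\ell_az'_a\Big]-\theta\sum_a\big[\ell_az_a-x_aB_a(u_a)\big]\ge T-\theta\big(T-g(x,y)\big).
\]
The case $\theta=1$ shows that $g(x,y)=v(x)$. Therefore
\begin{equation}\label{eq:radial}
v(\theta x)\ge\theta v(x)+(1-\theta)T\qquad\text{for all }\theta>0 .
\end{equation}
Applying \eqref{eq:radial} to the design $(1+h)x$ with $\theta=1/(1+h)$ gives $T^+\le T_h(x)$. Applying it to $x$ with $\theta=1+h$ gives $T_h(x)\le T$. \qed

\subsection{Proof of Lemma \ref{lem:LB}}

Finiteness follows from feasibility. Lemma \ref{lem:sandwich} with $h=1$ gives $\OPT\le2c^\top x+2v(x)$ for every $x\in\X$. Hence $F(\lambda)\ge\min\{1,\lambda\}\OPT/2>0$.

Let $x\in\X$ and $y\in\Y(x)$. For $p=\infty$, the bound $B_a(u)\le uS_a(u)$ gives $F(1)\le f(x,y,0)$. For $p<\infty$, write $S_a(u)=\sum_{j=0}^pb_{aj}u^j$ and $u_a=z_a/x_a$. There are no hard links, so $y\in\Y(x/\theta)$ for every $\theta>0$, and
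\begin{equation}\label{eq:scale}
g(x/\theta,y)=g_0(y)+\sum_az_a\sum_{j=0}^p\frac{\theta^j}{j+1}\,b_{aj}u_a^j .
\end{equation}
The convex function $j\mapsto\lambda_1^j$ agrees with $j+1$ at $j=0$ and $j=p$. Hence $\lambda_1^j\le j+1$ for $0\le j\le p$. Evaluating \eqref{eq:F} at $(x/\lambda_1,y)$ now gives $F(\lambda_1)\le f(x,y,0)$. Take the infimum over $(x,y)$. \qed

\subsection{Proof of Lemma \ref{lem:path}}

Write $C=c^\top x_\lambda$, $\hat F=\hat F_\lambda$ and $F=F(\lambda)$. We have $v(x_\lambda)\le\hat F-\lambda C$. Since $\X$ is a cone, we also have $v((1+h)x_\lambda)\ge F-(1+h)\lambda C$. The terms in $C$ cancel in \eqref{eq:sandwich}, so
\[
T^+\le\frac{(1+h)\hat F-F}{h}=\hat F+\frac{\hat F-F}{h}\le(1+h)\hat F .
\]
Adding the construction cost $(1+h)C$ proves statement 1.

For statement 2, take $\lambda=\lambda_0$ and $\theta=(1+h)^{\lambda_0}$, so that $\theta^{p+1}=1+h$. By \eqref{eq:scale} and $g_0\ge0$, we have $g(x_\lambda/\theta,y_\lambda)\le\theta^pg(x_\lambda,y_\lambda)$. Hence $F\le\lambda_0C/\theta+\theta^p(\hat F-\lambda_0C)$, that is,
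\[
\theta F\le(1+h)\hat F-h\lambda_0C .
\]
On the other hand, the inequality $s\ge1+\ln s$ gives
\[
\theta F\ge\frac{\theta}{1+h^2}\hat F\ge\big(1+\lambda_0\ln(1+h)-\ln(1+h^2)\big)\hat F\ge(1+\lambda_0h-2h^2)\hat F .
\]
Combining the two bounds and dividing by $h$ yields $\lambda_0(C+\hat F)\le(1+2h)\hat F$. \qed

\section{Analysis of the Algorithm}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

Since $\lambda_1\le2$, we have $h\le2^{1-n}\le1$. Put $F_1=F(\lambda_1)$ and $\bar U=e^{-2h}\min\{U_{\lambda_0},U_{\lambda_+}\}$.

The value of $R$ on an interval is a convex combination of its values on the two halves. The final interval, which has length $h$, therefore satisfies $R(\lambda_-,\lambda_+)\le R(\lambda_0,\lambda_1)$.

Let $C=c^\top x_{\lambda_+}$. The point returned at $\lambda_+$ is feasible at $\lambda_-$, so $F(\lambda_-)\le\hat F_{\lambda_+}-hC$. Since $F$ is nondecreasing, $\hat F_{\lambda_-}\le F(\lambda_-)+h^2F_1$. Using $e^{-h}\le h/(e^h-1)\le1$, we get
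\begin{equation}\label{eq:Rbound}
R(\lambda_0,\lambda_1)\ge\hat F_{\lambda_+}+\frac{\hat F_{\lambda_+}-\hat F_{\lambda_-}}{e^h-1}
\ge\hat F_{\lambda_+}+\frac{hC-h^2F_1}{e^h-1}\ge\bar U-hF_1 .
\end{equation}
Moreover, $\hat F_{\lambda_0}\ge\lambda_0\bar U$. For $p<\infty$ this follows from statement 2 of Lemma \ref{lem:path}, and for $p=\infty$ both sides are zero.

Let $\omega=e^{\lambda_0-\lambda_1}$. By \eqref{eq:R} and \eqref{eq:Rbound},
\[
(1+h^2)F_1\ge\hat F_{\lambda_1}=(1-\omega)R(\lambda_0,\lambda_1)+\omega\hat F_{\lambda_0}
\ge(1-\omega+\omega\lambda_0)\bar U-hF_1=\frac{\bar U}{\rho_p}-hF_1 .
\]
Thus $\bar U\le e^{2h}\rho_pF_1$. The output has an equilibrium by Lemma \ref{lem:sandwich}. By Lemmas \ref{lem:path} and \ref{lem:LB}, each of its equilibria costs at most $(1+h)e^{2h}\bar U\le e^{5h}\rho_p\SO$. \qed

\subsection{Proof of Corollary \ref{cor:poly}}

Take $n=\mathcal O(\log(1/\epsilon))$. For $p=\infty$, the infimum defining $\pi_a(\lambda)$ is attained at $u=1$. For $p<\infty$, it is the infimum of the convex function $\sum_jb_{aj}u^j/(j+1)+\lambda c_a/u$. Bisection finds a rational $u_a$ with additive error $2^{-L}$ in time polynomial in $L$ and the input size.

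A positive $\pi_a(\lambda)$ is at least the smallest positive number among the $b_{aj}/(j+1)$ and $\lambda c_a$. Since $F(\lambda)>0$, it is at least such a number times the smallest positive demand. So a polynomial $L$ suffices for \eqref{eq:solve}: route each market on a shortest path for the computed lengths, and set $x_a=z_a/u_a$. Finally, computing $\lambda$ and the exponentials in \eqref{eq:R} to $\mathcal O(n)$ bits makes each comparison of $R$ accurate to $h^2F_1$. This adds only $nh^2F_1=\mathcal O(h)F_1$ to the error in \eqref{eq:Rbound}. \qed

\section{Analysis of the Lower Bound}\label{app:lower}

Fix $p$ and $\epsilon=1/m$ for an integer $m\ge4$. We use three kinds of links.
\begin{center}\small
\begin{tabular}{c|c|c|c}
\hline\hline
Kind & Latency for $p<\infty$ & Latency for $p=\infty$ (hard) & Unit cost\\
\hline
$P$-link & $\lambda_0u^p$ & $0$ & $1-\lambda_0$\\
$Q$-link & $1+u^p$ & $1$ & $0$\\
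transfer link & $u^p$ & $0$ & $0$\\
\hline\hline
\end{tabular}
\end{center}
A $P$-link with load $z>0$ and delay $\ell$ has construction cost at least $z\,k(\ell)$, where
\[
k(\ell):=(1-\lambda_0)(\lambda_0/\ell)^{1/p}\quad(p<\infty),\qquad k(\ell):=1\quad(p=\infty).
\]
The function $k$ is convex, and it is continuous as a map from $[0,\infty]$ to $[0,\infty]$. The sum $\ell+k(\ell)$ attains its minimum value $1$ at $\ell=\lambda_0$. On $[\lambda_0,\infty)$ we have $k\le1$ and $1+k'\ge0$. Throughout, $0\cdot\infty=0$ and $e^{-\infty}=0$.

\subsection{A menu on which no uniform design is good}

A pair $(i,j)$ stands for a route with $i$ units of $P$-links and $j$ units of $Q$-links.

\begin{lemma}\label{lem:menu}
There are an integer $q\ge1$ and a finite menu $\M\subset\mathbb Z_+^2$ with the following properties.
\begin{enumerate}
\item Some $(i^*,j^*)\in\M$ satisfies $i^*+j^*\le(1/\rho_p+2\epsilon)q$.
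\item For all $\ell\in[0,\infty]$ and $\ell'\in[1,\infty]$, every $(i,j)\in\M$ that minimizes $i\ell+j\ell'$ satisfies $i(\ell+k(\ell))+j\ell'\ge(1-\epsilon)q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $G(s)=s$ on $[0,\lambda_0]$, and
\[
G(s)=1-(1-\lambda_0)\exp\Big(-\int_{\lambda_0}^s\frac{dt}{k(t)}\Big)\qquad\text{for }s\ge\lambda_0 .
\]
On $[\lambda_0,\infty)$ we have $G+kG'=1$ and $(\ln G')'=-(1+k')/k\le0$. Also $G(\lambda_0)=\lambda_0$ and $G'(\lambda_0)=1$. Thus $G$ is concave and continuously differentiable, with $0<G'\le1$ and $\sup G=1$. Direct integration gives $\int_{\lambda_0}^1dt/k(t)=\lambda_1-\lambda_0$, so $G(1)=1/\rho_p$.

For $w\in[0,1]$, let $\psi(w)=\sup_{s\ge0}\{G(s)-ws\}$. This function is convex and nonincreasing, with $\psi(0)=1$ and $\psi(1)=0$. For every $s\ge0$,
\begin{equation}\label{eq:fenchel}
\psi(w)+sw\ge G(s),\qquad\text{with equality at }w=G'(s).
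\end{equation}
Choose rationals $\alpha_0,\dots,\alpha_m$ such that the errors $\alpha_r-\psi(r/m)$ are at most $\epsilon$, decrease strictly in $r$, and vanish at $r=m$. Let $q$ be a common denominator of $1/m$ and all $\alpha_r$. Put $\M=\{(qr/m,\,q\alpha_r):0\le r\le m\}$.

For $r=\lceil mG'(1)\rceil$ we have $r/m+\alpha_r\le G'(1)+\psi(G'(1))+2\epsilon=G(1)+2\epsilon$. This proves statement 1.

For statement 2, let $r$ minimize $\ell r/m+\ell'\alpha_r$, and put $w=r/m$. We must show that $K:=w(\ell+k(\ell))+\ell'\alpha_r$ is at least $1-\epsilon$. If $r=m$, then $K=\ell+k(\ell)\ge1$. If $r=0$, then $K\ge\alpha_0\ge1$. Otherwise $w$ and $\alpha_r$ are positive, so we may assume that $\ell$ and $\ell'$ are finite. Put $s=\ell/\ell'\le\ell$.

By \eqref{eq:fenchel}, the convex function $w'\mapsto\psi(w')+sw'$ is nonincreasing on $[0,G'(s)]$. If $w+\epsilon\le G'(s)$, the strictly decreasing errors would make $r+1$ strictly better than $r$. Hence $G'(s)<w+\epsilon\le1$, which implies $s>\lambda_0$. Since $t+k(t)$ is nondecreasing on $[\lambda_0,\infty)$,
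\[
K\ge w\big(s+k(s)\big)+\psi(w)\ge G(s)+k(s)\big(G'(s)-\epsilon\big)\ge1-\epsilon .\qedhere
\]
\end{proof}

\subsection{Nonuniform designs}

Fix an integer $b\ge2$ that is at least every entry of $\M$. For $\boldsymbol\ell\in[0,\infty]^b$, $\boldsymbol\ell'\in[1,\infty]^b$ and $\sigma\in[0,\infty]^\M$, define
\begin{align*}
D_{ij}&:=\sum_{r\le i}\ell_r+\sigma_{ij}+\sum_{r>b-j}\ell'_r,\\
\Gamma(\boldsymbol\ell,\boldsymbol\ell',\sigma)&:=\min\Big\{D_{ij}+\sum_{r\le i}k(\ell_r):\ (i,j)\text{ minimizes }D_{ij}\text{ over }\M\Big\}.
\end{align*}
Here $D_{ij}$ is the delay of a route, and $\Gamma$ is the least total cost of a route that users would accept. We measure nonuniformity by the Jensen gap
\[
\Delta(\boldsymbol\ell):=\sum_{r=1}^be^{-\ell_r}-b\,e^{-(\ell_1+\dots+\ell_b)/b}.
\]
It is continuous and nonnegative on $[0,\infty]^b$, and it vanishes only if all $\ell_r$ are equal.

\begin{lemma}\label{lem:stable}
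There is an integer $L\ge1$ such that, for all $\boldsymbol\ell,\boldsymbol\ell',\sigma$ as above,
\[
\Gamma(\boldsymbol\ell,\boldsymbol\ell',\sigma)+L\Big(\Delta(\boldsymbol\ell)+\Delta(\boldsymbol\ell')+\sum_{(i,j)\in\M}\sigma_{ij}\Big)\ge(1-2\epsilon)q .
\]
\end{lemma}

\begin{proof}
The domain is compact. Each $D_{ij}$ and each $\sum_{r\le i}k(\ell_r)$ is continuous with values in $[0,\infty]$. The set on which a given pair minimizes $D$ is therefore closed. It follows that $\mathcal K=\{\Gamma\le(1-2\epsilon)q\}$ is a finite union of closed sets, hence compact.

The expression in parentheses is continuous. It vanishes only if $\boldsymbol\ell$ and $\boldsymbol\ell'$ are constant and $\sigma=0$. By Lemma \ref{lem:menu}, no such point lies in $\mathcal K$. So the expression is at least $q/L$ on $\mathcal K$ for some integer $L$. This proves the inequality on $\mathcal K$. Outside $\mathcal K$, the first term suffices.
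\end{proof}

\subsection{The network}

Fix an integer $J\ge2Lb/(\epsilon q)$ and let $N=b^J$. A \emph{trunk} is a directed path of $N$ links. Divide it into $b$ equal \emph{children}, and divide these recursively down to single links. The intervals with more than one link, including the whole trunk, are the \emph{blocks}. Number them $I_0,\dots,I_{\nu-1}$. They form $J$ levels, so their lengths $|I|$ sum to $JN$.

Given a switch $\Sigma$, we construct the following instance.
\begin{itemize}
\item \emph{Trunks.} There are $\nu$ disjoint trunks $P_0,\dots,P_{\nu-1}$ of $P$-links and $\nu$ disjoint trunks $Q_0,\dots,Q_{\nu-1}$ of $Q$-links.
\item \emph{Main markets.} Each pair $(P_r,Q_{r'})$ receives the block $I=I_{(r+r')\bmod\nu}$. It has one market of unit demand, from the start of $I$ on $P_r$ to the end of $I$ on $Q_{r'}$.
\item \emph{Transfers.} For this market and each $(i,j)\in\M$, a transfer leaves $P_r$ after the first $i$ children of $I$ and joins $Q_{r'}$ before the last $j$ children. It consists of a link into the entry of a private switch, the switch itself, and a link out of its exit. All of these are transfer links. The switch is trivial for $(i^*,j^*)$ and is a copy of $\Sigma$ otherwise.
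\item \emph{Auxiliary markets.} Each transfer has a market of demand $L$ for every listed pair of its switch. It also has one from the tail to the head of each of its two attaching links.
\end{itemize}

We record three facts. First, every block of every trunk is assigned to exactly one main market. Second, links between trunks lead only from $P$ to $Q$, so a main market can use only its own transfers. Third, an auxiliary market can use only links of its own transfer. The market of a listed pair stays inside the switch, and the market of an attaching link must use that link.

The instance has size linear in that of $\Sigma$, and it is acyclic if $\Sigma$ is. If $\Sigma$ has two pairs, the number of markets depends only on $p$ and $\epsilon$. Summing $|I|/b$ over the main markets gives $\nu JN/b$. Put $Z=q\nu JN/b$.

\begin{lemma}\label{lem:yes}
We always have $\SO\le(1/\rho_p+3\epsilon)Z$. If $\Sigma$ is closable, then $\OPT$ obeys the same bound.
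\end{lemma}

\begin{proof}
Send every main market through its transfer $(i^*,j^*)$. Give each $P$-link a capacity equal to its load, so that delay plus construction costs $1$ per passenger. Give every other link a large capacity $X$, which is free. As $X\to\infty$, the delays tend to $1$ on $Q$-links and to $0$ on transfer links, however the auxiliary markets are routed. The total cost tends to $(i^*+j^*)Z/q$, and Lemma \ref{lem:menu} gives the first claim.

If $\Sigma$ is closable, build only a closing subgraph in each copy of it. Every auxiliary market still has a route, and every main market has only the route above. For $p<\infty$, any minimizer of \eqref{eq:lower} is an equilibrium with these trunk loads. For $p=\infty$, any such routing is an equilibrium with $\mu=0$ once $X$ is large. The same estimate applies.
\end{proof}

\begin{lemma}\label{lem:no}
If $\Sigma$ is not closable, then $\OPT\ge(1-3\epsilon)Z$.
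\end{lemma}

\begin{proof}
Take any design and any equilibrium of it. Assign the delay $\infty$ to unbuilt links. For an interval $I$ of a trunk, let $\bar\ell(I)$ be the mean delay of its links.

Consider one main market, with block $I$. Let $\boldsymbol\ell$ and $\boldsymbol\ell'$ list the mean delays of the children of $I$ on its two trunks. Then $\boldsymbol\ell'\ge1$. Define $\sigma_{ij}$ so that the least delay through transfer $(i,j)$ is $\sigma_{ij}|I|/b$. The least delay of a route through that transfer is then $D_{ij}|I|/b$, so the market uses only pairs that minimize $D_{ij}$.

Charge every passenger its delay, plus $k(\ell_a)$ for each $P$-link $a$ on its route. The sum of all charges is at most $f$. By Jensen's inequality for $k$ on each child, the main market is charged at least $\Gamma(\boldsymbol\ell,\boldsymbol\ell',\sigma)|I|/b$.

Now fix a transfer, and choose one used route for each of its auxiliary markets. Their union contains both attaching links and joins all listed pairs. Since the switch is not closable, the union contains a path through the whole transfer. These markets are therefore charged at least $L\sigma_{ij}|I|/b$ together.

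By Lemma \ref{lem:stable}, the main market and all its auxiliary markets are charged at least
\begin{equation}\label{eq:charge}
\frac{|I|}{b}\Big((1-2\epsilon)q-L\Delta(\boldsymbol\ell)-L\Delta(\boldsymbol\ell')\Big).
\end{equation}
On a fixed trunk, the Jensen gap of the block $I$, multiplied by $|I|/b$, equals
\[
\sum_{I'\text{ child of }I}|I'|\,e^{-\bar\ell(I')}\ -\ |I|\,e^{-\bar\ell(I)} .
\]
The sum over all blocks of the trunk telescopes, and it is at most $\sum_ae^{-\ell_a}\le N$. Each block of each of the $2\nu$ trunks appears in \eqref{eq:charge} for exactly one main market. Hence
\[
f\ge(1-2\epsilon)Z-2\nu LN\ge(1-3\epsilon)Z,
\]
by the choice of $J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $\epsilon$ so small that $(1-3\epsilon)/(1/\rho_p+3\epsilon)>\rho$. The quantities $\M,q,b,L,J$ are constants that do not depend on $\Sigma$. By Lemmas \ref{lem:yes} and \ref{lem:no}, an estimate of $\OPT$ within the factor $\rho$ decides whether $\Sigma$ is closable. Statement 1 now follows from Lemma \ref{lem:switch}.

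The same conclusion holds for an algorithm that only outputs a design $x$ with some equilibrium of cost at most $\rho\,\OPT$. By Lemma \ref{lem:sandwich}, the number $(1+h)c^\top x+T_h(x)$ lies between $\OPT$ and $(1+h)\rho\,\OPT$. It can be approximated in polynomial time by solving two convex flow problems, and $h$ can be an arbitrarily small constant.

For statement 2, let $\Sigma$ be the trivial switch. Lemmas \ref{lem:yes} and \ref{lem:no} give $\OPT/\SO>\rho$. Conversely, Theorem \ref{thm:upper} with $n\to\infty$ gives $\OPT\le\rho_p\SO$ for every instance. \qed

\section{Proof of Proposition \ref{prop:profit}}\label{app:profit}

Take an instance of path with forbidden pairs on an acyclic graph with $n$ nodes. We may assume that $s\ne t$ and that $\{s,t\}$ is not forbidden. Orient each forbidden pair according to a topological order. Set all travel times, including the outside options, to $0$, and all unit costs to $1$. Market $0$ goes from $s$ to $t$, with $w_0=1$ and $m_0=n$. Each forbidden pair is a market $k$, with $w_k=n$ and $m_k=0$. The design $x=0$ has profit $0$.

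Suppose that some $s$--$t$ path avoids the forbidden pairs. Build capacity $1/2$ on that path only. Then $y^0=1/2$, and no other market has a route. The path has at most $n-1$ links, so the profit is at least $1/2$.

Suppose that there is no such path, and take any design. If $y^0=0$, the profit is at most $0$. Otherwise, choose a path used by market $0$. It contains both ends of some market $k\ne0$, in the right order. If $y^k<y^0$, remove a small mass of market $0$ from this path and add the same mass of market $k$ on the subpath. No load increases, and the lower-level objective changes at the rate $\chi'(y^k)-\chi'(y^0)<0$. This contradicts optimality, so $y^k\ge y^0$. Every passenger of market $k$ uses at least one link, and therefore $c^\top x\ge ny^k\ge m_0y^0$. The profit is again at most $0$. \qed

\end{document}
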